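\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\demand}{\mathcal{R}}
\newcommand{\domain}{\mathcal{D}}
\newcommand{\hull}{\tilde{\mathcal{D}}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\vm}{\mathbf{m}}

\title{A Square-Root Law for Approximating the Caching Gain in Kelly Cache Networks of M/M/1 Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Kelly cache network, objects stored at intermediate nodes shorten the routes of responses through a network of M/M/1 queues. We ask how well the caching gain, i.e., the reduction in expected delay obtained by extending a given stable placement, can be maximized in polynomial time. Suppose that all loads under this placement are at most $\bar\rho<1$ and that each request passes at most $\ell$ caches. Let $\theta=\min\{1/\ell,\sqrt{(1-\bar\rho)/\ell}\}$. We give a deterministic algorithm with ratio $1-1/\ee+\theta/400$, whose running time is polynomial in the input size, uniformly in $\bar\rho$ and $\ell$. Earlier deterministic algorithms guarantee $1-1/\ee-\varepsilon$. The margin is optimal up to a constant factor: ratio $1-1/\ee+3\theta$ is NP-hard under the Unique Games Conjecture, and ratio $1-1/\ee+3\sqrt{1-\bar\rho}$ is NP-hard unconditionally. Our algorithm uses a deterministic estimator for the multilinear extension of any coverage function, which attains inverse-polynomial additive error with polynomially many value queries.
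\end{abstract}

\section{Introduction}\label{sec:intro}

Kelly cache networks, introduced by Mahdian, Moharrer, Ioannidis, and Yeh~\cite{kcn}, are multi-class queueing networks~\cite{kelly} whose nodes can store objects. A request travels until it meets a copy of its object, and the response returns through a sequence of queues. The model captures congestion in content delivery and information-centric networks, while keeping the expected delay available in closed form. Its central design problem, \textsc{MaxCG}, is to fill the caches so as to maximize the \emph{caching gain}, the decrease in cost relative to a given stable placement.

The main theorem of~\cite{kcn} shows that continuous greedy, driven by a Taylor estimator of order $L$, attains $1-1/\ee$ times the optimum, minus a bias term and a discretization term. The estimator needs no sampling, but it has up to $|\demand|^L$ terms, where $\demand$ is the set of requests. This leaves two questions. Can the loss be removed in deterministic polynomial time, even in heavy traffic? And is $1-1/\ee$ the right target for a network of queues?

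We answer both. Let $\bar\rho<1$ bound the loads under the initial placement, let $\ell$ bound the number of caches on a request path, and set
\begin{equation}\label{eq:theta}
\theta=\min\Big\{\frac1\ell,\ \sqrt{\frac{1-\bar\rho}{\ell}}\Big\}.
\end{equation}
First, for expected delay in networks of M/M/1 queues, and for several related costs, \emph{a deterministic polynomial-time algorithm attains ratio $1-1/\ee+\theta/400$, with no additive loss} (Thm.~\ref{thm:main}). Topology and routes are arbitrary, and $1-\bar\rho$ may be exponentially small. The algorithm rests on a concave relaxation and on a sampling-free estimator that applies to every coverage function given by a value oracle (Thm.~\ref{thm:est}).

Second, for expected delay, \emph{the margin $\theta$ is optimal up to a constant factor}, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture (Thm.~\ref{thm:hard}). For each fixed $\ell$, the assumption $\mathrm P\neq\mathrm{NP}$ alone implies that the best ratio is $1-1/\ee+\Theta(\sqrt{1-\bar\rho})$.

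Finally, we return to the general convex costs with bounded derivatives treated in~\cite{kcn}. A bias term remains in this setting, but we make the running time polynomial rather than exponential in $L$. We also raise the ratio above $1-1/\ee$ whenever all costs have positive slope at zero (Thm.~\ref{thm:smooth}).

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} gives the model. We construct the relaxation in Sec.~\ref{sec:relax} and the algorithm in Sec.~\ref{sec:alg}. Hardness is the subject of Sec.~\ref{sec:hard}, general smooth costs are treated in Sec.~\ref{sec:beyond}, and Sec.~\ref{sec:concl} lists open problems. Longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

The closest works are those of Mahdian et al.~\cite{kcn} and \"Ozcan et al.~\cite{ozcan}. The former prove that the gain is submodular for convex non-decreasing costs. They also observe that powers of a load are positive combinations of products of negated variables, which is our starting point. The latter remove the assumption of bounded derivatives. For M/M/1 queues their bias bound is proportional to $\bar\rho^{L+1}/(1-\bar\rho)$, so the order $L$, and with it the exponent in $|\demand|^L$, grows without bound in heavy traffic. For these queues we never truncate the series.

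For general monotone submodular functions over a matroid, Calinescu et al.~\cite{calinescu} attain $1-1/\ee$ with randomization, and no larger constant is possible even for coverage unless $\mathrm P=\mathrm{NP}$~\cite{feige}. Buchbinder and Feldman~\cite{bf24} attain $1-1/\ee-\varepsilon$ deterministically, and Terao~\cite{terao} does so with nearly linearly many queries for fixed $\varepsilon$. Both deterministic algorithms depend exponentially on $1/\varepsilon$.

Ratios above $1-1/\ee$ are known under additional structure. For linear costs~\cite{femto,iy16}, the method of Ageev and Sviridenko~\cite{ageev} gives $1-(1-1/\ell)^\ell$. Sviridenko et al.~\cite{svw} obtain $1-c/\ee-\varepsilon$ for curvature $c$. For delay with $\ell=1$, this yields a margin of order $(1-\bar\rho)^2$; for $\ell\geq2$ the curvature can equal $1$, and it yields none. Barman et al.~\cite{barman} give tight ratios for concave functions of coverage counts. Our objective applies a concave function to a weighted coverage function instead.

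Several of our tools have precedents. Dughmi et al.~\cite{dry} observed that the multilinear extension of a coverage function becomes concave under the substitution $y\mapsto1-\ee^{-y}$; our relaxation is a signed combination of three such functions. Karimi et al.~\cite{karimi} optimize implicit coverage functions by sampling. Our estimator combines greedy vector balancing~\cite{alon} with the kernel viewpoint of herding and thinning~\cite{herding,thinning}. It keeps a small distribution while processing elements in turn, as do Buchbinder and Feldman~\cite{bf16}, who also proposed deterministic approximation of the multilinear extension as a research direction. Our lower bounds build on Chan~\cite{chan}, on the pairwise independent tests of Austrin and Mossel~\cite{am}, and on the reduction template of Khot et al.~\cite{kkmo}. Thm.~\ref{thm:smooth} uses the time-varying weights of Feldman~\cite{feldman}.

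\section{Model}\label{sec:model}

\subsection{Caching Gain}

\noindent\textbf{Network.} We use the model of~\cite{kcn}. Each edge $e$ of a symmetric directed graph $(V,E)$ holds a queue with service rate $\mu_e$, and each node $v$ can cache $c_v$ objects of a catalog. Requests of type $r\in\demand$ arrive as a Poisson process of rate $\lambda^r$, ask for object $i^r$, and follow a simple path $p^r$. The last node of $p^r$, and no earlier one, stores $i^r$ permanently. The first node that holds $i^r$ sends a response back along the path, and only responses load the queues. All rates are rational numbers given in binary.

\noindent\textbf{Placements and Loads.} The input includes a feasible placement $\bx_0$, possibly empty, under which every load is at most $\bar\rho<1$. Let $N$ be the set of pairs $(v,i)$ such that, under $\bx_0$, node $v$ has a free slot and does not cache $i$. We assume $n=|N|\geq1$. A set $S\subseteq N$ of additional copies is feasible if it respects the remaining capacities. The feasible sets form a partition matroid $\domain$, in which every singleton is feasible. Its convex hull is $\hull\subseteq[0,1]^N$.

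Let $\demand_e$ be the set of requests whose responses cross $e$ under $\bx_0$. For $r\in\demand_e$, put $\beta_{e,r}=\lambda^r/\mu_e$. Let $I_e(r)$ consist of the pairs $(v,i^r)\in N$ such that the response visits $v$ after crossing $e$. For every $S\subseteq N$, feasible or not, the load on $e$ is
\begin{equation}\label{eq:load}
\rho_e(S)=\sum_{r\in\demand_e}\beta_{e,r}\,\one[S\cap I_e(r)=\emptyset]\leq\bar\rho.
\end{equation}
The integer $\ell\geq1$ bounds the number of non-terminal nodes with a free slot on any request path. Thus $|I_e(r)|\leq\ell$.

\noindent\textbf{Objective.} Given costs $C_e:[0,1)\to\mathbb R_+$, problem \textsc{MaxCG} asks for $S\in\domain$ maximizing
\[
F(S)=\sum_{e\in E}\big[C_e(\rho_e(\emptyset))-C_e(\rho_e(S))\big].
\]
We write $S^*$ for an optimal set, $\bx^*$ for its indicator vector, and $\OPT=F(S^*)$. The multilinear extension is $G(\by)=\expect_{\by}[F(X)]$, where $X$ contains each $j\in N$ independently with probability $y_j$. We abbreviate $\by(T)=\sum_{j\in T}y_j$, and write $[\by]_{+j}$ for $\by$ with coordinate $j$ set to $1$.

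\subsection{Cost Functions}

Our main result uses two conditions on the costs.

\begin{assumption}\label{as:series}
For every $e\in E$, we have $C_e(z)=\sum_{k\geq0}a_{e,k}z^k$ on $[0,1)$, with all $a_{e,k}\geq0$. For rational $z$, the value $C_e(z)$ is rational and computable in polynomial time.
\end{assumption}

\begin{assumption}\label{as:mono}
For every $e\in E$, we have $a_{e,1}\geq a_{e,2}\geq\cdots$.
\end{assumption}

\noindent\textbf{Example 1. Queue Size and Delay:} The expected size of an M/M/1 queue with load $z$ is $z/(1-z)=\sum_{k\geq1}z^k$, so both assumptions hold. By Little's law, expected network delay is the same objective divided by $\sum_r\lambda^r$. Both assumptions also hold for the per-queue delay $1/(\mu_e(1-z))$.

\noindent\textbf{Example 2. Load and M/D/1 Cost:} Both hold for $C_e(z)=z$, and for the M/D/1 cost $z+z^2/(2(1-z))$ used in~\cite{kcn}.

\noindent\textbf{Example 3. Holding Costs:} A non-decreasing function $h\geq0$ of the size of an M/M/1 queue has expectation $h(0)+\sum_{k\geq1}(h(k)-h(k-1))z^k$. Assumption~\ref{as:series} holds whenever this series converges and can be evaluated as required. Assumption~\ref{as:mono} holds if $h$ is also concave.

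\section{Coverage and a Concave Relaxation}\label{sec:relax}

\noindent\textbf{Coverage Structure.} A \emph{coverage function} on $N$ has the form
\begin{equation}\label{eq:cov}
f(S)=\sum_{\emptyset\ne T\subseteq N}\nu_T\,\one[S\cap T\neq\emptyset],\qquad\nu_T\geq0 .
\end{equation}
For a word $\br=(r_1,\dots,r_K)\in\demand_e^K$ with $K\geq1$, define
\[
\nu_e(\br)=a_{e,K}\prod_{k=1}^K\beta_{e,r_k},\qquad T_e(\br)=\bigcup_{k=1}^KI_e(r_k).
\]
The next lemma sums the expansion of \cite[Lemma 2]{kcn} over all powers.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{as:series}, $F$ is a coverage function, in which $\nu_T$ is the sum of $\nu_e(\br)$ over all $(e,\br)$ with $T_e(\br)=T$.
\end{lemma}
\begin{proof}
Expanding the powers of \eqref{eq:load} gives
\[
C_e(\rho_e(S))=a_{e,0}+\sum_{\br}\nu_e(\br)\,\one[S\cap T_e(\br)=\emptyset].
\]
All terms are non-negative and the sum is finite. Subtract this from its value at $S=\emptyset$, and sum over $e$.
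\end{proof}

In particular, $G(\by)=\sum_T\nu_T\big(1-\prod_{j\in T}(1-y_j)\big)$. There may be exponentially many positive weights $\nu_T$, and our algorithm never computes them.

\noindent\textbf{The Relaxation.} For $s\geq0$, let
\begin{align*}
\omega(s)&=\tfrac13(1-\ee^{-s})(\ee^{-s}-\ee^{-1})^2,\\
\psi(s)&=1-\ee^{-s}-\omega(s),
\end{align*}
and define
\[
\Psi(\by)=\sum_T\nu_T\,\psi(\by(T)).
\]
The penalty $\omega$ vanishes at $0$ and $1$ and is positive elsewhere. It creates slack between $G$ and $\Psi$ at fractional points, while remaining small enough to preserve concavity.

\begin{lemma}\label{lem:psi}
We have $\psi(s)=\sum_{k=1}^3w_k(1-\ee^{-ks})$, where
\[
w_1=1-\frac{2\ee^{-1}+\ee^{-2}}3,\quad w_2=\frac{1+2\ee^{-1}}3,\quad w_3=-\frac13 .
\]
On $[0,\infty)$, $\psi$ is non-decreasing, $0\leq\psi\leq1$, and $-2\leq\psi''\leq0$. Hence $\Psi$ is concave, and $\Psi(\bx^*)\geq(1-1/\ee)\OPT$.
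\end{lemma}
\begin{proof}
The identity follows by expanding in $u=\ee^{-s}\in(0,1]$. Note that $0.709<w_1<0.710$ and $0.578<w_2<0.579$. We have $\psi'=u(w_1+2w_2u-u^2)\geq0$ and $-\psi''=u(w_1+4w_2u-3u^2)$. The last bracket is concave in $u$, positive at $u=0$ and $u=1$, and at most $w_1+4w_2^2/3<2$. The remaining claims follow from $\psi(0)=0$, $\omega\geq0$, and $\psi(1)=1-1/\ee$.
\end{proof}

\noindent\textbf{The Square-Root Gap.} The following inequality is the source of our improvement over $1-1/\ee$.

\begin{lemma}\label{lem:gap}
Let $\by\in[0,1]^N$. Under Assumption~\ref{as:series},
\[
G(\by)\geq\Big(1+\frac1{100n}\Big)\Psi(\by).
\]
If Assumption~\ref{as:mono} also holds, then $G(\by)\geq(1+\theta/200)\Psi(\by)$.
\end{lemma}

The proof is in Appendix~\ref{app:gap}. To see why a square root appears, note that a typical word has length about $1/(1-\bar\rho)$. Treating each word on its own therefore suggests a margin of only $(1-\bar\rho)/\ell$. We charge a word to its prefixes as well. Suppose that the $\by$-mass of its prefixes takes $h$ steps to climb from $0.1$ to $0.5$. If $h$ is small, some coordinates of $\by$ are large, and the word itself has slack of order $1/(h\ell)$. If $h$ is large, many prefixes incur the penalty $\omega$, which contributes order $(1-\bar\rho)h$. The sum of these two quantities is at least $2\sqrt{(1-\bar\rho)/\ell}$.

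\section{A Deterministic Algorithm}\label{sec:alg}

\subsection{An Estimator via Vector Balancing}

Both maximizing $\Psi$ and rounding require values of $G$. Alg.~\ref{alg:est} obtains them by building $M$ sets, one element at a time. Random sampling would insert element $j$ into each set with probability $y_j$. We choose the insertions greedily, so as to keep an error vector indexed by the sets $T$ short. This vector has exponential dimension, but the inner products that we need are marginal values of $f$.

\begin{algorithm}[t]
\caption{Balanced Estimator}\label{alg:est}
\begin{small}
\begin{algorithmic}[1]
\REQUIRE value oracle $f$, $\by\in[0,1]^N$, accuracy $\varepsilon$
\STATE $M\leftarrow\lceil n^2/\varepsilon^2\rceil$; $S_1,\dots,S_M\leftarrow\emptyset$
\FOR{$j\in N$}
\FOR{$m=1,\dots,M$}
\STATE $\kappa_{mt}\leftarrow f(S_m\cup S_t\cup\{j\})-f(S_m\cup S_t)$ for all $t\leq m$
\STATE choose $b_m\in\{0,1\}$ minimizing\\ $(b_m-y_j)^2\kappa_{mm}+2(b_m-y_j)\sum_{t<m}(b_t-y_j)\kappa_{mt}$
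\ENDFOR
\STATE add $j$ to every $S_m$ with $b_m=1$
\ENDFOR
\RETURN $\frac1M\sum_mf(S_m)$
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{theorem}\label{thm:est}
Let $f$ be any coverage function on $N$, given by a value oracle. For rational $\by\in[0,1]^N$ and $\varepsilon\in(0,1]$, Alg.~\ref{alg:est} makes $O(n^5/\varepsilon^4)$ queries and arithmetic operations, and returns $\expect_{\by}[f(X)]$ to within $\varepsilon f(N)$.
\end{theorem}

\begin{proof}
The cost is $O(nM^2)$. Write $f$ as in \eqref{eq:cov}, let $Z=f(N)=\sum_T\nu_T$, and number the elements $1,\dots,n$ in the order processed. On vectors indexed by the sets $T$ with $\nu_T>0$, use the inner product $\langle p,p'\rangle=\sum_T\nu_Tp_Tp'_T$. Let $\varphi(S)_T=\one[S\cap T=\emptyset]$. Then $f(S)=Z-\langle\varphi(S),\one\rangle$ and $\|\one\|=\sqrt Z$.

Consider the stage that processes $j$, and let $d_m=\varphi(S_m\cup\{j\})-\varphi(S_m)$. Its coordinate $T$ is $-1$ if $j\in T$ and $S_m\cap T=\emptyset$, and is $0$ otherwise. Hence $\langle d_m,d_t\rangle=\kappa_{mt}$. The expression minimized by $b_m$ is therefore the increase of $\|\sum_t(b_t-y_j)d_t\|^2$ when the $m$-th term is added. A random bit with mean $y_j$ would give this increase the expectation $y_j(1-y_j)\kappa_{mm}\leq Z/4$, and the minimizer does no worse. Thus
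\begin{equation}\label{eq:balance}
\Big\|\frac1M\sum_{m=1}^M(b_m-y_j)d_m\Big\|\leq\sqrt{\frac Z{4M}}.
\end{equation}

Let $\bar\varphi_j$ be the average of the vectors $\varphi(S_m)$ after stage $j$, so that $\bar\varphi_0=\one$. Let $D_j$ be the linear map that multiplies each coordinate $T\ni j$ by $1-y_j$. This map does not increase norms, and $D_j\varphi(S_m)=\varphi(S_m)+y_jd_m$. So the vector in \eqref{eq:balance} equals $\bar\varphi_j-D_j\bar\varphi_{j-1}$. By induction,
\[
\|\bar\varphi_n-D_n\cdots D_1\one\|\leq n\sqrt{Z/(4M)}\leq\varepsilon\sqrt Z .
\]
Coordinate $T$ of $D_n\cdots D_1\one$ is $\prod_{j\in T}(1-y_j)$, so this vector is $\expect_{\by}[\varphi(X)]$. Take the inner product with $\one$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Maximization and Rounding}

Define $\bz^{(k)}$ by $z^{(k)}_j=1-\ee^{-ky_j}$. Then $G([\bz^{(k)}]_{+j})-G(\bz^{(k)})=\sum_{T\ni j}\nu_T\ee^{-k\by(T)}$. By Lemma~\ref{lem:psi},
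\begin{equation}\label{eq:grad}
\frac{\partial\Psi(\by)}{\partial y_j}=\sum_{k=1}^3kw_k\Big(G([\bz^{(k)}]_{+j})-G(\bz^{(k)})\Big).
\end{equation}
Thm.~\ref{thm:est} thus provides the gradient of $\Psi$. Alg.~\ref{alg:main} maximizes $\Psi$ by the Frank--Wolfe method with inexact gradients~\cite{jaggi}, and then applies pipage rounding~\cite{ageev}. It needs to know neither $\bar\rho$ nor $\ell$.

\begin{algorithm}[t]
\caption{Cache Placement}\label{alg:main}
\begin{small}
\begin{algorithmic}[1]
\STATE $Z\leftarrow F(N)$; $\varepsilon\leftarrow10^{-4}n^{-3}$; $K\leftarrow4n/\varepsilon$; $\by_0\leftarrow\mathbf 0$
\FOR{$k=0,\dots,K-1$}
\STATE using \eqref{eq:grad}, compute $\mathbf g$ with $\|\mathbf g-\nabla\Psi(\by_k)\|_\infty\leq\varepsilon Z$
\STATE $\vm_k\leftarrow$ a vertex of $\hull$ maximizing $\langle\mathbf g,\vm\rangle$
\STATE $\by_{k+1}\leftarrow\by_k+\frac2{k+2}(\vm_k-\by_k)$
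\ENDFOR
\STATE pipage-round $\by_K$, estimating $G$ to within $\varepsilon Z$
\RETURN the resulting set $S$
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:series} and~\ref{as:mono}, Alg.~\ref{alg:main} is deterministic, runs in time polynomial in the input size, and returns $S\in\domain$ with
\[
F(S)\geq\Big(1-\frac1\ee+\frac{\theta}{400}\Big)\OPT,
\]
where $\theta$ is given by \eqref{eq:theta}. Under Assumption~\ref{as:series} alone, the same holds with $1/n$ in place of $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Exact pipage rounding shows that $\max_{\by\in\hull}G(\by)=\OPT$, so the benchmark is the same as in \cite[Thm.~3]{kcn}.

\section{Hardness of Approximation}\label{sec:hard}

The dependence on both load and path length in Thm.~\ref{thm:main} is unavoidable.

\begin{theorem}\label{thm:hard}
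Fix a rational $\bar\rho\in(0,1)$ and an integer $\ell\geq1$. Consider \textsc{MaxCG} with these parameters, M/M/1 queues, the expected delay objective, $\bx_0=\mathbf 0$, and capacities $c_v\in\{0,1\}$. Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm has ratio $1-1/\ee+3\sqrt{1-\bar\rho}$, even for $\ell=1$.
\item[(b)] If the Unique Games Conjecture holds, no polynomial-time algorithm has ratio $1-1/\ee+3\theta$.
\end{enumerate}
\end{theorem}

The conjecture is due to Khot~\cite{khot}. A recent preprint~\cite{ugt} presents a proof of it; given that result, part (b) also requires only $\mathrm P\ne\mathrm{NP}$.

We prove Thm.~\ref{thm:hard} in Appendix~\ref{app:hard}. The reduction uses queues of load $\bar\rho$, each fed by $d$ equal flows. Removing all $d$ flows gains only $1+(1-\bar\rho)(d-1)$ times as much as removing one. Such a queue therefore behaves almost like a disjunction of $d\ell$ caching decisions. Disjunctions of this width are hard to approximate within $1-1/\ee+O(1/(d\ell))$, and the two losses balance at $d\approx1/\sqrt{(1-\bar\rho)\ell}$.

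\section{Beyond Non-Negative Power Series}\label{sec:beyond}

For a general convex cost, $F$ need not be a coverage function. The estimator still applies to each power of a load, which gives the following.

\begin{theorem}\label{thm:smooth}
Let $L\geq1$. Suppose that each $C_e$ is convex and non-decreasing, with derivatives of orders $1,\dots,L+1$ bounded in absolute value by $W$ on $[0,1)$. Suppose that $C_e'(0)$ and $C_e^{(k)}(1/2)$, $1\leq k\leq L$, are given as rationals. Let $\chi\in[0,1]$ satisfy $C_e'(0)\geq\chi C_e'(\bar\rho)$ for all $e$. Put $B=W|E|/(L+1)!$ and $c_\Sigma=\max_{S\in\domain}|S|$. For every $\varepsilon\in(0,1)$, a deterministic algorithm finds $\by\in\hull$ with
\[
G(\by)\geq\Big(1-\frac1\ee+\frac\chi{2\ee\ell}\Big)\OPT-2^{1-L}c_\Sigma B-\varepsilon,
\]
in time polynomial in the input size, $L$, $W$, and $1/\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For these costs, \cite[Thm.~3]{kcn} has ratio $1-1/\ee$ and bounds the loss due to bias by $2B|V|\max_vc_v$, using an estimator with up to $|\demand|^L$ terms per edge.

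\section{Conclusions}\label{sec:concl}

For expected delay in M/M/1 cache networks, the best polynomial-time ratio exceeds $1-1/\ee$ by $\Theta(\theta)$ under the assumptions of Thm.~\ref{thm:hard}(b), and a margin of this order needs no randomness. The constants $1/400$ and $3$ are far apart, and the sharp heavy-traffic constant is open. Our running time is a polynomial of high degree, and we have not evaluated the algorithm experimentally. It also remains open whether the square-root law extends to M/M/$k$ queues.

\appendices

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Fix $\by$, and define the slack of $T\subseteq N$ by
\[
\sigma(T)=1-\prod_{j\in T}(1-y_j)-\psi(\by(T)).
\]
Then $\sigma(\emptyset)=0$ and $G(\by)-\Psi(\by)=\sum_T\nu_T\sigma(T)$. Let $Q(T)=\sum_{j\in T}y_j^2$. Since $1-t\leq\ee^{-t-t^2/2}$ on $[0,1]$,
\begin{equation}\label{eq:slack}
\sigma(T)\geq\omega(\by(T))+\ee^{-\by(T)}\big(1-\ee^{-Q(T)/2}\big)\geq0 .
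\end{equation}
We begin with an inequality for a single chain of sets.

\begin{lemma}\label{lem:chain}
Let $\delta\in(0,1]$, and let $p,K\geq1$ be integers. Let $\emptyset=T_0\subseteq\dots\subseteq T_K\subseteq N$ satisfy $|T_k\setminus T_{k-1}|\leq p$ for all $k$. With $\vartheta=\min\{1/p,\sqrt{\delta/p}\}$,
\begin{equation}\label{eq:chain}
\sigma(T_K)+\delta\sum_{k=1}^{K-1}\sigma(T_k)\geq\frac{\vartheta}{100}\,\psi(\by(T_K)).
\end{equation}
\end{lemma}

\begin{proof}
Write $s_k=\by(T_k)$. If $s_K\notin[1/2,2]$, then $|\ee^{-s_K}-\ee^{-1}|\geq0.23$. By \eqref{eq:slack},
\[
\sigma(T_K)\geq\frac{0.23^2}3(1-\ee^{-s_K})\geq\frac{\psi(s_K)}{100},
\]
which suffices because $\vartheta\leq1$.

Now let $s_K\in[1/2,2]$. Let $k_0$ be the last index with $s_{k_0}<0.1$, and $k_1$ the first with $s_{k_1}\geq0.5$. Put $h=k_1-k_0-1\geq0$. The $h$ indices strictly between $k_0$ and $k_1$ lie in $\{1,\dots,K-1\}$ and have $s_k\in[0.1,0.5]$. As a function of $u=\ee^{-s}\in(\ee^{-1},1)$, the penalty $\omega$ is a product of positive affine functions, so it is log-concave. Its minimum over $s\in[0.1,0.5]$ is therefore at an endpoint. Since $\omega(0.1)>0.009$ and $\omega(0.5)>0.007$, each of these $h$ indices has $\sigma(T_k)\geq0.007$.

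The set $T_{k_1}\setminus T_{k_0}$ has at most $(h+1)p$ elements and $\by$-mass at least $0.4$. By Cauchy--Schwarz, $Q(T_K)\geq0.16/((h+1)p)$. Using \eqref{eq:slack}, $s_K\leq2$, and the concavity of $1-\ee^{-t}$,
\[
\sigma(T_K)\geq\frac{\ee^{-2}(1-\ee^{-0.08})}{(h+1)p}\geq\frac{0.01}{(h+1)p}.
\]
If $h=0$, the left side of \eqref{eq:chain} is at least $0.01/p$. If $h\geq1$, it is at least
\[
\frac{0.005}{hp}+0.007\,\delta h\geq2\sqrt{0.000035\,\delta/p}\geq0.01\sqrt{\delta/p}.
\]
As $\psi\leq1$, the claim follows in both cases.
\end{proof}

Apply Lemma~\ref{lem:chain} to the chain $\emptyset\subseteq T$, with $K=1$, $p=n$, and $\delta=1$. This gives $\sigma(T)\geq\psi(\by(T))/(100n)$. Summing with weights $\nu_T$ proves the first claim of Lemma~\ref{lem:gap}.

For the second claim, take $p=\ell$ and $\delta=1-\bar\rho$, so that $\vartheta=\theta$. For each edge $e$ and word $\br=(r_1,\dots,r_K)$, apply \eqref{eq:chain} to the sets $T_k=T_e(r_1,\dots,r_k)$. Multiply by $\nu_e(\br)$ and sum over all $(e,\br)$. The right sides sum to $\theta\Psi(\by)/100$, and the terms $\sigma(T_K)$ sum to $G(\by)-\Psi(\by)$.

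It remains to bound the prefix terms, which are non-negative and may be regrouped. Fix a word $\br'$ of length $k\geq1$. The words having $\br'$ as a proper prefix have total weight
\[
\prod_{t=1}^k\beta_{e,r'_t}\sum_{K>k}a_{e,K}\,\rho_e(\emptyset)^{K-k}\leq\nu_e(\br')\frac{\bar\rho}{1-\bar\rho},
\]
by Assumption~\ref{as:mono}. Including their factor $\delta$, the prefix terms thus sum to at most $\bar\rho\,(G(\by)-\Psi(\by))$. We conclude that
\[
(1+\bar\rho)\big(G(\by)-\Psi(\by)\big)\geq\theta\,\Psi(\by)/100,
\]
and $1+\bar\rho\leq2$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Running Time.} On $[0,1]^N$, the function $G$ is $Z$-Lipschitz in each coordinate. To evaluate \eqref{eq:grad}, approximate each $z_j^{(k)}$ to within $\varepsilon/(20n)$ by a rational in $[0,1]$, and run Alg.~\ref{alg:est} with accuracy $\varepsilon/20$. Each difference in \eqref{eq:grad} lies in $[0,Z]$ and is obtained to within $\varepsilon Z/5$. Approximate each $w_k$ to within $\varepsilon/20$. Since $\sum_kk|w_k|<3$, the total error is at most $0.6\,\varepsilon Z+6(\varepsilon/20)(1.2Z)\leq\varepsilon Z$.

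The vertex $\vm_k$ is found by sorting the entries of $\mathbf g$ at each node. For $k\geq1$, the coordinates of $\by_k$ are multiples of $2/(k(k+1))$. Pipage rounding only adds and subtracts such numbers. Finally, $K$ and $1/\varepsilon$ are polynomial in $n$, and $F$ can be evaluated exactly in polynomial time. The bit complexity is therefore polynomial.

\noindent\textbf{Maximization.} Let $\Delta_k=\Psi(\bx^*)-\Psi(\by_k)$ and $\gamma_k=2/(k+2)$. The choice of $\vm_k$, the bound $\|\vm_k-\bx^*\|_1\leq n$, and concavity give
\begin{align*}
\langle\nabla\Psi(\by_k),\vm_k-\by_k\rangle&\geq\langle\nabla\Psi(\by_k),\bx^*-\by_k\rangle-n\varepsilon Z\\
&\geq\Delta_k-n\varepsilon Z .
\end{align*}
We have $|\psi''|\leq2$, $|\vm_k(T)-\by_k(T)|\leq n$, and $\sum_T\nu_T=Z$. Taylor's theorem then yields
\[
\Delta_{k+1}\leq(1-\gamma_k)\Delta_k+\gamma_kn\varepsilon Z+\gamma_k^2n^2Z .
\]
Multiplying by $(k+1)(k+2)$,
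\begin{align*}
(k+1)(k+2)\Delta_{k+1}\leq{}&k(k+1)\Delta_k\\
&+2(k+1)n\varepsilon Z+4n^2Z .
\end{align*}
Summing over $k=0,\dots,K-1$ gives $\Delta_K\leq n\varepsilon Z+4n^2Z/(K+1)\leq2n\varepsilon Z$. By Lemma~\ref{lem:psi},
\begin{equation}\label{eq:fw}
\Psi(\by_K)\geq(1-1/\ee)\OPT-2n\varepsilon Z .
\end{equation}

\noindent\textbf{Rounding.} Suppose that some node has two fractional coordinates $j,j'$. Transferring mass between them preserves the capacity constraints. Along this line $G$ is convex, since its second derivative is $-2\,\partial^2G/\partial y_j\partial y_{j'}\geq0$. Hence one of the two endpoints of the line within $[0,1]^N$ is at least as good as the current point. We move to the endpoint with the larger estimate. This loses at most $2\varepsilon Z$ and makes another coordinate integral, so it happens at most $n$ times.

Afterwards each node has at most one fractional coordinate, which we raise to $1$. This is feasible because capacities are integers, and it cannot decrease $G$. Thus $F(S)\geq G(\by_K)-2n\varepsilon Z$.

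\noindent\textbf{The Ratio.} Let $\theta'=\max\{\theta,1/n\}$ if Assumption~\ref{as:mono} holds, and $\theta'=1/n$ otherwise. Lemma~\ref{lem:gap} and \eqref{eq:fw} give
\[
F(S)\geq(1+\theta'/200)(1-1/\ee)\OPT-5n\varepsilon Z .
\]
Singletons are feasible, so $Z\leq\sum_jF(\{j\})\leq n\,\OPT$. Hence $5n\varepsilon Z\leq\OPT/(2000n)\leq\theta'\OPT/2000$. The theorem follows because $(1-1/\ee)/200-1/2000>1/400$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{$q$-clause system} has a set $U$ of variables with values in $[q]$, and an explicit list of clauses with non-negative rational weights summing to $1$. A clause is a list of $q$ literals $(u,i)\in U\times[q]$. It is satisfied if $u$ has value $i$ for at least one of its literals. The value of a possibly partial assignment is the weight of the clauses it satisfies. The value of the system is the maximum, which is attained by a total assignment. A clause is \emph{monochromatic} if all its literals have the same $i$.

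\begin{lemma}\label{lem:clauses}
Fix $q\geq3$ and a rational $\zeta\in(0,1)$. Consider distinguishing $q$-clause systems of value at least $1-1/q-\zeta$ from those of value at most $1-(1-1/q)^q+\zeta$.
\begin{enumerate}
\item[(a)] This is NP-hard if $q$ is prime.
\item[(b)] Under the Unique Games Conjecture, it is NP-hard for every $q$, even if all clauses are monochromatic.
\end{enumerate}
\end{lemma}

We first derive the theorem, and then prove the two parts of the lemma.

\subsection{From Clauses to Queues}

Write $\delta=1-\bar\rho$. In part (a) we take $\ell=1$, so that $\theta=\sqrt\delta$. We may assume $\theta\leq1/8$, since otherwise $1-1/\ee+3\theta>1$.

For part (a), choose a prime $q\in[1/\theta,2/\theta]$ by Bertrand's postulate, and let $d=q$. For part (b), let $d=\lceil1/\sqrt{\delta\ell}\,\rceil$ and $q=d\ell$. Here either $\delta\ell\geq1$ and $d=1$, or $\theta=\sqrt{\delta/\ell}\geq\delta(d-1)$. In both parts,
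\begin{equation}\label{eq:params}
q=d\ell,\qquad1/q\leq\theta,\qquad\delta(d-1)\leq2\theta .
\end{equation}
Take a system from the corresponding part of Lemma~\ref{lem:clauses}. Split each clause into $d$ blocks of $\ell$ literals, and delete repeated literals within a block. In both parts, the literals of a block share their value $i$.

\noindent\textbf{The Network.} Let $J$ be the number of clauses divided by $\zeta$, rounded up. Make $\lfloor Jw\rfloor$ copies of each clause of weight $w$. The catalog is $[q]$, and the graph is complete. Its nodes are the variables, each with capacity $1$, a cacheless node $g_c$ for each clause copy $c$, and a cacheless server $o$ that permanently stores all objects.

For each block $(u_1,i),\dots,(u_h,i)$ of copy $c$, create a request for $i$ with path $u_1,\dots,u_h,g_c,o$ and rate $\bar\rho/d$. Identical requests are merged by adding their rates. Each edge $(o,g_c)$ has service rate $1$, so its initial load is $\bar\rho$. We measure cost by total expected queue size, which is proportional to expected delay.

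A placement $S$ is a partial assignment. If it satisfies $t$ blocks of $c$, the gain on $(o,g_c)$ is
\[
\phi(t)=\frac1\delta-\frac1{\delta+\bar\rho t/d}.
\]
This is increasing in $t$, with $\phi(0)=0$ and $\phi(d)/\phi(1)=1+\delta(d-1)$.

Give all other edges the service rate $\mu=2J\ell\max\{1,1/\phi(1)\}$. The total request rate is at most $J\bar\rho$, and each response crosses at most $\ell$ of these edges. Their loads are thus at most $\bar\rho/2$, and their total cost is at most $2J\ell/\mu\leq\phi(1)\leq\zeta J\phi(1)$. The instance has polynomial size and the required parameters.

\noindent\textbf{The Gap.} The number of clause copies satisfied by $S$ lies between $J(\val(S)-\zeta)$ and $J\val(S)$. By \eqref{eq:params},
\[
\val(S)-\zeta\leq\frac{F(S)}{J\phi(1)}\leq(1+2\theta)\val(S)+\zeta .
\]
As $\zeta\to0$, the ratio between the resulting bounds on $\OPT$ in the two cases of Lemma~\ref{lem:clauses} tends to
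\begin{align*}
(1+2\theta)\frac{1-(1-1/q)^q}{1-1/q}&\leq(1+2\theta)\Big(1-\frac1\ee+\frac1{q-1}\Big)\\
&\leq1-\frac1\ee+2.7\,\theta .
\end{align*}
We used $(1-1/q)^{q-1}\geq1/\ee$, $1/(q-1)\leq8\theta/7$, and $\theta\leq1/8$. For a small enough constant $\zeta$, an algorithm with ratio $1-1/\ee+3\theta$ would therefore distinguish the two cases. \qed

\subsection{Proof of Lemma~\ref{lem:clauses}(a)}

Call a distribution on $k$-tuples \emph{pairwise uniform} if every two of its coordinates are independent and uniform. We use the following theorem of Chan~\cite{chan}. Let $\Gamma$ be a finite abelian group, let $k\geq3$, and let $H$ be a proper subgroup of $\Gamma^k$ whose uniform distribution is pairwise uniform. An instance consists of disjoint variable sets $U_1,\dots,U_k$ and a distribution on pairs $(\mathbf u,\mathbf b)\in(U_1\times\dots\times U_k)\times\Gamma^k$. An assignment $A:\bigcup_tU_t\to\Gamma$ has value $\Pr[A(\mathbf u)-\mathbf b\in H]$. For every sufficiently small $\eta>0$, it is NP-hard to distinguish maximum value at least $1-\eta$ from maximum value at most $|H|/|\Gamma|^k+\eta$.

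Take $\Gamma=\mathbb F_q$, $k=q$, and $H=\{(\alpha t+\beta)_{t\in\mathbb F_q}:\alpha,\beta\in\mathbb F_q\}$, which is pairwise uniform. To generate a clause, draw $(\mathbf u,\mathbf b)$ from the instance and $\mathbf h$ uniformly from $H$. The literals are $(u_t,b_t+h_t)$ for $t\in\mathbb F_q$. The clause is satisfied exactly when $Y=A(\mathbf u)-\mathbf b-\mathbf h$ has a zero coordinate.

If $A(\mathbf u)-\mathbf b\in H$, then $Y$ is uniform on $H$, and it has a zero coordinate whenever its slope $\alpha$ is nonzero. In the first case of Chan's theorem, the system therefore has value at least $1-1/q-\eta$.

In the second case, fix an assignment $A$. For any $\mathbf s\in\mathbb F_q^q$, subtracting $s_t$ from all values on $U_t$ gives another assignment. Hence $A(\mathbf u)-\mathbf b$ lies in the coset $\mathbf s+H$ with probability at most $|H|q^{-q}+\eta$. Given its coset, $Y$ is uniform, so it takes each value with probability at most $q^{-q}+\eta$. There are $q^q-(q-1)^q$ vectors with a zero coordinate. The system thus has value at most $1-(1-1/q)^q+q^q\eta$, and we choose $\eta\leq\zeta q^{-q}$. \qed

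\subsection{Proof of Lemma~\ref{lem:clauses}(b)}

A unique game is a distribution on triples $(v,u,\pi)$, where $v$ is a left vertex, $u$ is a right vertex, and $\pi$ is a permutation of $[R]$. A labeling satisfies the triple if $\mathrm{lab}(v)=\pi(\mathrm{lab}(u))$. The conjecture~\cite{khot} states that, for every $\eta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

For $f:[q]^R\to[0,1]$ with Efron--Stein decomposition $f=\sum_If_I$ under the uniform measure, let $\Inf_j^{\leq D}(f)=\sum_{I\ni j,\,|I|\leq D}\expect[f_I^2]$. This quantity is convex in $f$, and its sum over $j$ is at most $D$. We use the following case of a theorem of Mossel~\cite{mossel}, stated in \cite[Thm.~2.5]{am}. Let $\mathcal P$ be a pairwise uniform distribution on $[q]^q$ with full support. Draw $z^1,\dots,z^q\in[q]^R$ so that the columns $(z^1_j,\dots,z^q_j)$, $j\in[R]$, are independent samples from $\mathcal P$. There are $\tau,D>0$, depending only on $\mathcal P$ and $\zeta$, such that every $f:[q]^R\to[0,1]$ with $\max_j\Inf_j^{\leq D}(f)<\tau$ satisfies
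\begin{equation}\label{eq:mossel}
\Big|\expect\prod_{t=1}^qf(z^t)-(\expect f)^q\Big|\leq\zeta/2 .
\end{equation}

\noindent\textbf{Construction.} Let $\mathcal P_0$ output a uniform permutation of $[q]$ with probability $1-1/q$, and a uniform constant vector otherwise. Any two coordinates take any given pair of values with probability $1/q^2$. Let $\mathcal P$ sample from $\mathcal P_0$ with probability $1-\zeta/2$, and uniformly from $[q]^q$ otherwise. Choose $\eta\leq\min\{\zeta/(2q),\,\zeta\tau^2/(8qD)\}$.

The variables are the pairs $(u,z)$, for right vertices $u$ and $z\in[q]^R$. To generate a clause, draw $v$ from its marginal, and draw $q$ triples $(v,u_t,\pi_t)$ independently given $v$. Draw $z^1,\dots,z^q$ as above, and $i\in[q]$ uniformly. The literals are $((u_t,z^t\circ\pi_t),i)$ for $t\in[q]$, where $(z\circ\pi)_j=z_{\pi(j)}$. All clauses are monochromatic, and the system has polynomial size because $q$ and $R$ are constants.

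\noindent\textbf{Completeness.} Given a labeling of value at least $1-\eta$, assign $z_{\mathrm{lab}(u)}$ to $(u,z)$. With probability at least $1-q\eta$, all $q$ triples are satisfied, and the variables of the clause then receive the column with index $\mathrm{lab}(v)$. With probability at least $1-1/q-\zeta/2$, this column is a permutation, and so contains $i$. The value is at least $1-1/q-\zeta$.

\noindent\textbf{Soundness.} Suppose that the game has value at most $\eta$, and fix a total assignment $A$. Define
\begin{align*}
f_{u,i}(z)&=\one[A(u,z)\ne i],\\
g_{v,i}(z)&=\expect\big[f_{u,i}(z\circ\pi)\mid v\big],
\end{align*}
where the expectation is over a triple $(v,u,\pi)$. Given $v$ and $i$, the clause fails with probability $\expect\prod_tg_{v,i}(z^t)$. Moreover, $\sum_i\expect g_{v,i}=q-1$.

Call $v$ \emph{influential} if $\Inf_j^{\leq D}(g_{v,i})\geq\tau$ for some $i$ and $j$. For any other $v$, inequality \eqref{eq:mossel} and convexity show that the clause fails with probability at least
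\[
\frac1q\sum_i(\expect g_{v,i})^q-\frac\zeta2\geq\Big(1-\frac1q\Big)^q-\frac\zeta2 .
\]

It remains to show that $v$ is influential with probability at most $\zeta/2$. Label each influential $v$ by a coordinate $j$ that witnesses this, for some $i$. By convexity of influences,
\[
\expect\big[\Inf^{\leq D}_{\pi^{-1}(j)}(f_{u,i})\mid v\big]\geq\tau .
\]
Influences are at most $1$, so the influence inside the expectation is at least $\tau/2$ with probability at least $\tau/2$. Each $u$ has at most $2qD/\tau$ coordinates $j'$ with $\max_i\Inf_{j'}^{\leq D}(f_{u,i})\geq\tau/2$. Label $u$ by one of them at random, and label all remaining vertices arbitrarily. The expected value of this labeling is at least $\Pr[v\text{ influential}]\cdot\tau^2/(4qD)$. Therefore $\Pr[v\text{ influential}]\leq4qD\eta/\tau^2\leq\zeta/2$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Write $F=F_1+F_2$, where $F_1$ is the gain for the linear costs $C_e'(0)z$, and $F_2$ is the gain for the costs $C_e(z)-C_e'(0)z$. The latter costs are convex and non-decreasing, so $F_2$ is monotone and submodular \cite[Thm.~1]{kcn}. Let $G_1,G_2$ be the multilinear extensions. By convexity, $C_e'\leq C_e'(\bar\rho)$ on $[0,\bar\rho]$, which gives $F_1(S^*)\geq\chi\,\OPT$.

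Define the concave function
\[
\Lambda(\by)=\sum_e\sum_{r\in\demand_e}C_e'(0)\beta_{e,r}\min\{1,\by(I_e(r))\},
\]
and put $\alpha=1-(1-1/\ell)^\ell$. We have $\Lambda(\bx^*)=F_1(S^*)$. The inequality $1-\prod_{j\in I}(1-y_j)\geq\alpha\min\{1,\by(I)\}$, valid for $|I|\leq\ell$~\cite{gw}, gives $G_1\geq\alpha\Lambda$. For $\ell\geq2$, comparing power series shows that $\ell\ln(1-1/\ell)\leq-1+\ln(1-1/(2\ell))$. Thus $\alpha\geq1-1/\ee+1/(2\ee\ell)$, and this also holds for $\ell=1$.

\noindent\textbf{Gradient Estimates.} Replace each $C_e$ by its Taylor polynomial of order $L$ at $1/2$. This changes the total cost of any set by at most $2^{-L-1}B$, and each partial derivative of $G_2$ by at most $2^{-L}B$. After subtracting $C_e'(0)z$, the non-constant coefficients of each polynomial have total absolute value at most $W\ee^{3/2}\leq5W$. By Lemma~\ref{lem:cov}, each function $S\mapsto\rho_e(\emptyset)^k-\rho_e(S)^k$ is a coverage function, and its values lie in $[0,1]$. A partial derivative of a multilinear extension is the difference of two of its values. Thm.~\ref{thm:est} therefore gives every coordinate of $\nabla G_2$, within the stated time, with error at most
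\[
\xi=2^{-L}B+\varepsilon/(4n).
\]

\noindent\textbf{Algorithm.} Let $K=2+\lceil n^2W|E|/\varepsilon\rceil$, $t_k=(1-1/K)^{K-k}$, and $\by_0=\mathbf 0$. For $k=0,\dots,K-1$, compute the estimate $\mathbf g_k$ of $\nabla G_2(\by_k)$. By linear programming, find $\vm_k\in\hull$ maximizing $t_{k+1}\langle\mathbf g_k,\vm\rangle+\alpha\Lambda(\vm)$. Set $\by_{k+1}=\by_k+\vm_k/K$. The constraints of this program do not depend on $k$, so basic optimal solutions keep all bit lengths polynomial. The output $\by_K$ is the average of the $\vm_k$ and lies in $\hull$.

\noindent\textbf{Analysis.} Monotonicity and submodularity give $\langle\nabla G_2(\by_k),\bx^*\rangle\geq F_2(S^*)-G_2(\by_k)$. Comparing $\vm_k$ with $\bx^*$, and using $\|\vm_k-\bx^*\|_1\leq2c_\Sigma$,
\begin{multline*}
t_{k+1}\big(\langle\nabla G_2(\by_k),\vm_k\rangle+G_2(\by_k)\big)+\alpha\Lambda(\vm_k)\\
\geq t_{k+1}F_2(S^*)+\alpha F_1(S^*)-2c_\Sigma\xi .
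\end{multline*}
All marginal values of $F_2$ lie in $[0,W|E|]$, so the second partial derivatives of $G_2$ are at most $W|E|$ in absolute value. The second-order error in one step is thus at most $n^2W|E|/(2K^2)\leq\varepsilon/(2K)$. Since $t_{k+1}-t_k=t_{k+1}/K$,
\begin{multline*}
t_{k+1}G_2(\by_{k+1})-t_kG_2(\by_k)+\frac\alpha K\Lambda(\vm_k)\\
\geq\frac1K\Big(t_{k+1}F_2(S^*)+\alpha F_1(S^*)-2c_\Sigma\xi-\frac\varepsilon2\Big).
\end{multline*}
Sum over $k$. By concavity of $\Lambda$, the left side is at most $G_2(\by_K)+\alpha\Lambda(\by_K)\leq G(\by_K)$. On the right, $\frac1K\sum_kt_{k+1}=1-(1-1/K)^K\geq1-1/\ee$. Hence
\[
G(\by_K)\geq\Big(1-\frac1\ee\Big)\OPT+\frac{F_1(S^*)}{2\ee\ell}-2c_\Sigma\xi-\frac\varepsilon2 .
\]
The theorem follows from $F_1(S^*)\geq\chi\,\OPT$ and $c_\Sigma\leq n$. \qed

\end{document}
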